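# Lazy Adaptive Primal-Dual Method for Safe Reinforcement Learning with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods are attractive in Safe Reinforcement Learning (SRL) because each iteration needs a single policy gradient, however many constraints there are. For a smooth and strongly convex Lagrangian, the adaptive primal-dual (APD) method of Chen et al. is guaranteed to converge only up to an error floor. The best bound we know among linearly convergent methods for this class is $O(m\sqrt\kappa\log(1/\varepsilon))$ policy gradients, where $m$ is the number of constraints and $\kappa$ is the condition number of the Lagrangian at an optimal multiplier. We show that the product can be replaced by a sum. Our lazy adaptive primal-dual (LAPD) method reaches accuracy $\varepsilon$ in dual value, return and constraint violation with $O((m\log m+\sqrt\kappa)\log(1/\varepsilon))$ policy gradients. It needs no bound on the multipliers and no rank condition on the constraints. We also prove a deterministic lower bound of $\Omega(m+\sqrt\kappa\log(1/\varepsilon))$. For small $\varepsilon$, LAPD is therefore optimal up to logarithmic factors, and up to a constant when $m\log m=O(\sqrt\kappa)$.

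## 1 Introduction

Reinforcement learning (RL) searches for a policy with a large expected return. On a physical system the policy must also respect safety requirements, and there can be many of them, such as one for each joint, obstacle or resource. Constrained Markov decision processes (CMDPs) [1] express each requirement as a limit on an expected cumulative cost.

Primal-dual methods combine the reward and the costs through Lagrangian multipliers (LMs), so that one policy gradient serves all constraints. Chen et al. [2] observed that the curvature of the Lagrangian grows with the LMs, and that the learning rate (LR) should shrink accordingly. They analyzed the resulting APD method under smoothness and strong convexity, but their bounds do not tend to zero. We ask how many policy gradients are actually needed under these assumptions.

### 1.1 Related Work

We charge one *query* for evaluating the return, the costs and one gradient of the Lagrangian. This is the cost of an APD iteration. Obtaining the gradients of the return and of all $m$ costs separately takes $m+1$ queries.

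**Primal Methods.** Constrained policy optimization [3], the moving balls method [4] and level constrained methods [5] linearize every constraint at every iterate. So do Nesterov's minimax scheme [6, Section 2.3] and the accelerated constrained gradient descent (ACGD) of Zhang and Lan [7], which is the closest earlier result. ACGD takes $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, with $\kappa$ defined by the smoothness of the Lagrangian near an optimal LM. This is optimal if a whole Jacobian has unit cost. See [8] for recent parameter-free developments. In our accounting ACGD makes $O(m\sqrt\kappa\log(1/\varepsilon))$ queries.

**Primal-Dual Methods.** For tabular CMDPs, global rates follow from the structure of the MDP [9, 10, 11, 12]. Those hypotheses are not comparable with the ones in [2]. For strongly convex problems, the methods of [13, 14] and the sliding variant of ACGD [7] use $O(\varepsilon^{-1/2})$ products with the Jacobian. This cannot be improved when $m$ is large compared with the number of iterations [15]. For moderate $m$, Xu [16] and Usmanova et al. [17] run a cutting-plane method over the LMs and an accelerated method for each LM. The two costs multiply, so these bounds also contain the factor $m\sqrt\kappa$.

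### 1.2 Main Contribution

We propose LAPD and prove that its query count is additive in $m$ and $\sqrt\kappa$, up to logarithms (Theorem 1). The four quantities studied in Theorems 1–4 of [2] all decay geometrically, and the guarantees hold for a single policy. Theorem 3 gives a nearly matching lower bound.

| Method | Queries for accuracy $\varepsilon$ |
|---|---|
| APD [2] | the bound has an error floor |
| Extrapolation and sliding [7, 13, 14] | $O(\varepsilon^{-1/2})$ |
| Cutting planes [16] | $m\sqrt\kappa$ times logarithmic factors |
| ACGD [7] | $O(m\sqrt\kappa\log(1/\varepsilon))$ |
| **LAPD** | $O((m\log m+\sqrt\kappa)\log(1/\varepsilon))$ |
| **Lower bound** | $\Omega(m+\sqrt\kappa\log(1/\varepsilon))$ |

Several tools come from earlier work. We use softmax smoothing [18], accelerated steps within small balls [19], and momentum damping [20]. Stored gradients and a pull toward the point where they were computed come from variance reduction [21, 22]. Lazy updates have been used for Hessians [23], and stored matrix models for matrix games [24]. Our doubling of the penalty is in the spirit of the guess-and-check scheme in [7].

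The new step is Lemma 2. It shows that outdated constraint gradients, corrected by function values and one fresh gradient, suffice to choose the LMs of an accelerated method.

## 2 Safe Reinforcement Learning

Consider a discounted CMDP with reward $R$, costs $C_1,\dots,C_m$ and discount factor $\gamma$. A policy $\pi_\theta$ with parameter $\theta\in\mathbb R^n$ has expected return

$$J_R(\pi_\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\Big],$$

and $J_{C_i}(\pi_\theta)$ is defined in the same way from $C_i$. Given thresholds $d_i$, the SRL problem is

$$\max_{\theta\in\mathbb R^n}J_R(\pi_\theta)\quad\text{s.t.}\quad J_{C_i}(\pi_\theta)\le d_i,\quad i=1,\dots,m.\tag{1}$$

Write $f(\theta)=-J_R(\pi_\theta)$ and $g_i(\theta)=J_{C_i}(\pi_\theta)-d_i$. For $\lambda\in\mathbb R^m_+$, the Lagrangian and the dual function are

$$\mathcal L(\theta,\lambda)=f(\theta)+\lambda^\top g(\theta),\qquad d(\lambda)=\min_\theta\mathcal L(\theta,\lambda).$$

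**Assumption 1.** The gradients of $f,g_1,\dots,g_m$ are Lipschitz with positive constants $L_R,L_{C_1},\dots,L_{C_m}$. We write $L_C=(L_{C_i})_i$ and $L(\lambda)=L_R+\lambda^\top L_C$.

**Assumption 2.** For every $\lambda\in\mathbb R^m_+$, the function $\mathcal L(\cdot,\lambda)$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** The dual function attains its maximum $D^*$ over $\mathbb R^m_+$ at some $\lambda^*$.

These are Assumptions 2 and 3 of [2] and a hypothesis of Theorem 1 there. We do not need the bounded costs or the Lipschitz Lagrangian that [2] also assumes. The assumptions imply that (1) has a solution $\theta^*$ with $f(\theta^*)=D^*$ (Section 6.2). We set

$$\kappa=\frac{L(\lambda^*)}{\mu},\qquad Q=\frac{L(\lambda^*)}{L_R}\in[1,\kappa],\qquad \ell=\log(m+2).$$

A **query** at $(\theta,\lambda)$ returns the exact values $f(\theta)$ and $g(\theta)$ and the vector $\nabla_\theta\mathcal L(\theta,\lambda)$. In RL terms, it evaluates one policy and computes one policy gradient for a combined reward. Computation between queries is not charged.

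## 3 Lazy Adaptive Primal-Dual Algorithm

### 3.1 Motivation

APD performs the updates

$$\theta_{k+1}=\theta_k-\eta_k\nabla_\theta\mathcal L(\theta_k,\lambda_k),\qquad\lambda_{k+1}=[\lambda_k+\zeta g(\theta_{k+1})]_+,$$

with $\eta_k=1/(2L(\lambda_k))$ or $\eta_k=\mu/(2L(\lambda_k)^2)$. For costs bounded in norm by $B$ and $\mathbf d=(d_i)_i$, Theorem 1 of [2] states that the best LM found in $K$ steps satisfies

$$D^*-d(\lambda_{\rm best})\le\frac{\|\lambda_0-\lambda^*\|^2}{2\zeta K}+\frac{\zeta(B+(1-\gamma)\|\mathbf d\|)^2}{2(1-\gamma)^2}+\frac1K\sum_{k<K}\epsilon_k,$$

where $\epsilon_k=\mathcal L(\theta_{k+1},\lambda_k)-d(\lambda_k)$ is the primal error. The second term does not decrease with $K$, and the third is not shown to vanish. The bound on the average return in [2] contains the same two terms, and feasibility is obtained only on average and in the limit.

A linear rate becomes possible when the LMs are chosen from a linear model of all the constraints, as in ACGD. Rebuilding that model at each iterate causes the factor $m$. We instead keep the gradients from an earlier point, called the *snapshot*.

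A stored gradient may be far from the current one. When this happens, however, the corresponding function bends strongly between the two points, so moving slightly toward the snapshot lowers it by more than convexity alone guarantees. This extra decrease pays for the error of the stored gradient.

### 3.2 Adaptive Learning Rate

Define the violation $v(\theta)=\max\{0,\max_i g_i(\theta)/L_{C_i}\}$. For a penalty $\rho>0$, let

$$f_0=f,\qquad f_i=f+\frac{\rho\,g_i}{L_{C_i}}\quad(1\le i\le m),\qquad F_\rho=f+\rho v=\max_{0\le i\le m}f_i.$$

A probability vector $p=(p_0,\dots,p_m)$ determines an LM through

$$\lambda(p)_i=\frac{\rho p_i}{L_{C_i}},\qquad\mathcal L_p:=\sum_{i=0}^mp_if_i=\mathcal L(\cdot,\lambda(p)).$$

Since $\lambda(p)^\top L_C\le\rho$, every $\mathcal L_p$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $L=L_R+\rho$. In particular, this holds for every $f_i$. One query gives all the values $f_i(x)$ and one gradient $\nabla\mathcal L_p(x)$.

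LAPD proceeds in rounds. Each round takes its step sizes from $L=L_R+\rho$ and halves a bound $\Gamma$ on the gap $F_\rho(\theta)-d(\lambda)$. A large remaining violation shows that $\rho$ is too small compared with $\lambda^{*\top}L_C$, and $\rho$ is then doubled. In this way the LR adapts to the LMs, as proposed in [2].

> **Algorithm 1: Lazy Adaptive Primal-Dual (LAPD)**
>
> **Input:** $\theta_0,\mu,L_R,L_C$ and $T\in[1,\ell]$.
>
> Set $\lambda_0=0$, $\rho_0=L_R$ and $\Gamma_0=L_Rv(\theta_0)+\|\nabla f(\theta_0)\|^2/(2\mu)$.
>
> **For** $j=0,1,\dots$
> 1. Obtain $(\theta',\lambda')$ from Algorithm 2 with input $(\theta_j,\rho_j,\Gamma_j)$.
> 2. If $\rho_jv(\theta')\le\Gamma_j$, accept: $(\theta_{j+1},\lambda_{j+1},\rho_{j+1},\Gamma_{j+1})=(\theta',\lambda',\rho_j,\Gamma_j/2)$.
> 3. Otherwise reject: $(\theta_{j+1},\lambda_{j+1},\rho_{j+1},\Gamma_{j+1})=(\theta_j,\lambda_j,2\rho_j,3\Gamma_j)$.

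The parameter $T$ controls how often the snapshot is replaced. We assume $\Gamma_0>0$, since otherwise $\theta_0$ already solves (1). Our main result covers convergence, optimality and feasibility together.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\theta_0$ be arbitrary. Each round of Algorithm 1 makes $O\big(Tm+\sqrt{\kappa\ell/T}\big)$ queries, with an absolute implied constant. With $\varepsilon_j=128\,Q^4\,\Gamma_0\,2^{-j}$, for every $j\ge0$,*

$$0\le D^*-d(\lambda_j)\le\varepsilon_j,\qquad\mathcal L(\theta_j,\lambda_j)-d(\lambda_j)\le\varepsilon_j,\tag{2}$$

$$J_R(\pi_{\theta_j})\ge J_R(\pi_{\theta^*})-\varepsilon_j,\qquad J_{C_i}(\pi_{\theta_j})\le d_i+\frac{L_{C_i}}{L_R}\varepsilon_j\quad\text{for all }i.\tag{3}$$

*In particular, for $0<\varepsilon\le\Gamma_0/2$, the choices $T=\ell$ and $T=1$ reach $\varepsilon_j\le\varepsilon$ within*

$$O\Big(\big(m\ell+\sqrt\kappa\big)\log\frac{Q\Gamma_0}{\varepsilon}\Big)\quad\text{and}\quad O\Big(\big(m+\sqrt{\kappa\ell}\big)\log\frac{Q\Gamma_0}{\varepsilon}\Big)\tag{4}$$

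*queries, respectively.*

*Proof.* The result follows by applying Theorem 2 below to each round. The details are in Section 6.2. $\square$

The factor $m+\sqrt{\kappa\ell}$ is always $O(m\sqrt\kappa)$. When $m$ is of order $\sqrt\kappa$, it is of order $\sqrt{\kappa\log\kappa}$, whereas $m\sqrt\kappa$ is of order $\kappa$.

### 3.3 Lazy Gradient Updates

We now describe one round. Fix $\rho$ and $\Gamma$, write $F=F_\rho$ and $F^*=\min F$, and set

$$\delta=\frac\Gamma{12},\quad\sigma=\frac\delta\ell,\quad\beta=\min\Big\{\frac1{4T},\frac1{36}\sqrt{\frac{\mu T}{L\ell}}\Big\},\quad\alpha=T\beta,\quad r=\sqrt{\frac{\alpha\sigma}{72L}},\quad N=\Big\lceil\frac{24}\beta\Big\rceil.\tag{5}$$

Because $1\le T\le\ell$, these choices give

$$\alpha+\beta\le\frac12,\qquad\alpha\sigma\le\beta\delta,\qquad\frac{\mu r^2}{2\beta^2}=\frac{\mu T}{144L\ell\beta^2}\,\beta\delta\ge9\beta\delta.\tag{6}$$

For $h\in\mathbb R^{m+1}$ define

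$$\operatorname{smax}(h)=\sigma\log\sum_ie^{h_i/\sigma},\qquad P(h)_i=\frac{e^{h_i/\sigma}}{\sum_le^{h_l/\sigma}}.$$

Let $H(p)\in[0,\ell]$ denote the entropy of a probability vector $p$. Direct substitution shows that

$$\operatorname{smax}(h)=p^\top h+\sigma H(p)+\sigma\,\mathrm{KL}(p\,\|\,P(h)).\tag{7}$$

The function $\Phi(x)=\operatorname{smax}(f_0(x),\dots,f_m(x))$ is convex and satisfies $F\le\Phi\le F+\delta$.

> **Algorithm 2: One round**
>
> **Input:** $(\theta,\rho,\Gamma)$, with the parameters (5).
>
> Set $x_0=z_0=w=\theta$ and store $a_i=\nabla f_i(w)$ for $i=0,\dots,m$.
>
> **For** $k=0,\dots,N-1$
> 1. Set $y=(1-\alpha-\beta)x_k+\alpha w+\beta z_k$.
> 2. From function values, compute
> $$b_i=f_i(y)+f_i(w)-2f_i\big(\tfrac{y+w}2\big),\qquad t_i=\sqrt{\tfrac{\alpha b_i}{18\sigma}},\qquad I=\{i:t_i\le\tfrac18\}.$$
> 3. Set $q=P(f_0(x_k),\dots,f_m(x_k))$ and $c=\sum_{i\in I}q_i(\nabla f_i(y)-a_i)$.
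> 4. Let $h_i(s)=f_i(y)+a_i^\top s+\sigma t_i^2$ and $M(s)=\operatorname{smax}(h(s))+c^\top s$. Find $s$ such that
> $$\|s\|\le r,\qquad\nabla M(s)^\top s+r\|\nabla M(s)\|\le\alpha\sigma/2.\tag{8}$$
> 5. Set $p_k=P(h(s))$, $G_k=\nabla\mathcal L_{p_k}(y)$ and $\omega_k=\min\{1,\mu r/(\beta^2\|G_k\|)\}$, with $\omega_k=1$ if $G_k=0$.
> 6. Set $x_{k+1}=(1-\omega_k)x_k+\omega_k(y+s)$ and $z_{k+1}=z_k-\omega_k\beta G_k/\mu$.
> 7. If $\Phi(x_{k+1})<\Phi(w)-\delta/T$, set $w=x_{k+1}$ and recompute all $a_i$.
>
> **Return** $\bar x=\frac1W\sum_{k<N}\omega_kx_k$ and $\lambda(\bar p)$, where $W=\sum_{k<N}\omega_k$ and $\bar p=\frac1W\sum_{k<N}\omega_kp_k$.

Step 3 needs at most one query, because $\sum_{i\in I}q_i\nabla f_i(y)$ is a multiple of a Lagrangian gradient. Step 4 needs none. The function $M$ is convex and known, and the left side of the second inequality in (8) is continuous and vanishes at the minimizers of $M$ over the ball. Any convergent convex solver therefore meets (8) in finitely many steps. Step 7 ensures that at the start of every iteration

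$$\Phi(w)\le\Phi(x_k)+\delta/T.\tag{9}$$

The first lemma shows that $b_i$ controls both the error of a stored gradient and the gain from moving toward the snapshot.

**Lemma 1.** *Let $E_i=\nabla f_i(y)-a_i$. Then, for every $i$,*

$$r\|E_i\|\le\sigma t_i,\qquad f_i(y)+\nabla f_i(y)^\top(w-y)\le f_i(w)-b_i.$$

*Proof.* Put $o=(y+w)/2$. A convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient satisfies [6, Theorem 2.1.5]

$$f_i(u)\ge f_i(o)+\nabla f_i(o)^\top(u-o)+\frac1{2L}\|\nabla f_i(u)-\nabla f_i(o)\|^2\quad\text{for all }u.$$

Add this inequality for $u=y$ and $u=w$. The linear terms cancel, and the two squared norms sum to at least $\|E_i\|^2/2$. Hence $\|E_i\|^2\le4Lb_i$, and

$$r^2\|E_i\|^2\le\alpha\sigma b_i/18=\sigma^2t_i^2.$$

The second claim is a rearrangement of $f_i(o)\ge f_i(y)+\frac12\nabla f_i(y)^\top(w-y)$. $\square$

In the next lemma the error and the gain cancel, so the conclusion does not involve the stored gradients.

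**Lemma 2.** *In iteration $k$, write $x,z,p,G$ for $x_k,z_k,p_k,G_k$. For every $u\in\mathbb R^n$,*

$$\Phi(y+s)\le\Phi(x)-\beta\big(\Phi(x)-\mathcal L_p(u)-3\delta\big)+\beta G^\top(z-u)-r\|G\|.\tag{10}$$

*Proof.* Let $V=\sum_ip_it_i^2$, so that $18\sigma V=\alpha\sum_ip_ib_i$.

We first bound $\Phi(y+s)$. Put $\chi_i=E_i^\top s/\sigma$. Lemma 1 gives $|\chi_i|\le t_i$, and smoothness gives

$$f_i(y+s)\le h_i(s)+\sigma(\chi_i-t_i^2)+\tfrac12Lr^2.$$

Every real $\chi$ satisfies $e^{\chi-\chi^2}\le1+\chi+\chi^2$. For $\chi\le1$ this follows from $e^\chi\le1+\chi+\chi^2$, and for $\chi>1$ the left side is less than one. Thus $e^{\chi_i-t_i^2}\le1+\chi_i+t_i^2$. Using $p=P(h(s))$, identity (7) and $\log X\le X-1$, we obtain

$$\begin{aligned}\Phi(y+s)&\le\operatorname{smax}(h(s))+\sigma\log\sum_ip_ie^{\chi_i-t_i^2}+\tfrac12Lr^2\\&\le p^\top h(s)+\sigma H(p)+\sigma\sum_ip_i(\chi_i+t_i^2)+\tfrac12Lr^2\\&=\mathcal L_p(y)+\sigma H(p)+G^\top s+2\sigma V+\tfrac12Lr^2.\end{aligned}\tag{11}$$

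Next we compare $G$ with $\nabla M(s)=\sum_ip_ia_i+c$. Their difference is

$$G-\nabla M(s)=\sum_{i\in I}(p_i-q_i)E_i+\sum_{i\notin I}p_iE_i.$$

Let $\Delta_i=|\sqrt{p_i}-\sqrt{q_i}|$, so that $|p_i-q_i|\le\Delta_i(2\sqrt{p_i}+\Delta_i)$. For $i\in I$, Young's inequality and $t_i\le1/8$ yield

$$|p_i-q_i|t_i\le2\Delta_i\sqrt{p_i}\,t_i+\Delta_i^2t_i\le\tfrac14\Delta_i^2+8p_it_i^2.$$

For $i\notin I$ we have $p_it_i\le8p_it_i^2$. By Jensen's inequality,

$$\mathrm{KL}(p\|q)\ge-2\log\sum_i\sqrt{p_iq_i}\ge2-2\sum_i\sqrt{p_iq_i}=\sum_i\Delta_i^2.$$

Together with Lemma 1, these estimates give

$$r\|G-\nabla M(s)\|\le\tfrac\sigma4\mathrm{KL}(p\|q)+8\sigma V.\tag{12}$$

Condition (8) and the triangle inequality imply

$$G^\top s\le\nabla M(s)^\top s+r\|G-\nabla M(s)\|\le\tfrac12\alpha\sigma-r\|G\|+2r\|G-\nabla M(s)\|.$$

Insert this and (12) into (11). Since $Lr^2/2=\alpha\sigma/144$,

$$\Phi(y+s)\le\mathcal L_p(y)+\sigma H(p)-r\|G\|+\tfrac\sigma2\mathrm{KL}(p\|q)+\alpha\sum_ip_ib_i+\alpha\sigma.\tag{13}$$

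It remains to bound the first two terms on the right. Their sum is the value at $y$ of the affine function

$$\psi(\theta)=\mathcal L_p(y)+G^\top(\theta-y)+\sigma H(p).$$

Convexity, identity (7) and Lemma 1 give

$$\begin{aligned}\psi(x)&\le\mathcal L_p(x)+\sigma H(p)=\Phi(x)-\sigma\mathrm{KL}(p\|q),\\\psi(w)&\le\mathcal L_p(w)+\sigma H(p)-\sum_ip_ib_i\le\Phi(w)-\sum_ip_ib_i,\\\psi(z)&=\psi(u)+G^\top(z-u)\le\mathcal L_p(u)+\delta+G^\top(z-u).\end{aligned}$$

Substitute $\psi(y)=(1-\alpha-\beta)\psi(x)+\alpha\psi(w)+\beta\psi(z)$ into (13). The terms in $b_i$ cancel. The coefficient of the KL term is nonpositive because $\alpha+\beta\le1/2$. We are left with

$$\Phi(y+s)\le\Phi(x)+\alpha\big(\Phi(w)-\Phi(x)\big)+\alpha\sigma-\beta\big(\Phi(x)-\mathcal L_p(u)-\delta\big)+\beta G^\top(z-u)-r\|G\|.$$

By (9) and (6), the second and third terms on the right are each at most $\beta\delta$. This proves (10). $\square$

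Summing (10) over a round gives the guarantee on which Algorithm 1 relies.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that the input of Algorithm 2 satisfies $F(\theta)-F^*\le\Gamma$. Then its output satisfies*

$$F(\bar x)-d(\lambda(\bar p))\le\Gamma/2.$$

*It computes at most $14T$ snapshots and makes at most $14T(m+1)+5N$ queries.*

*Proof.* The update of $z_k$ and the bound $\omega_k\beta^2\|G_k\|\le\mu r$ give, for every $u$,

$$\begin{aligned}\omega_k\beta G_k^\top(z_k-u)&=\frac\mu2\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big)+\frac{\omega_k^2\beta^2}{2\mu}\|G_k\|^2\\&\le\frac\mu2\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big)+\frac12\omega_kr\|G_k\|.\end{aligned}$$

By convexity, $\Phi(x_{k+1})\le(1-\omega_k)\Phi(x_k)+\omega_k\Phi(y+s)$. Lemma 2 then shows that $\Psi_k=\Phi(x_k)+\frac\mu2\|z_k-u\|^2$ satisfies

$$\Psi_{k+1}\le\Psi_k-\omega_k\beta\big(\Phi(x_k)-\mathcal L_{p_k}(u)-3\delta\big)-\frac12\omega_kr\|G_k\|.$$

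Let $N'$ be the number of iterations with $\omega_k<1$. In each of them, $\frac12\omega_kr\|G_k\|=\mu r^2/(2\beta^2)\ge9\beta\delta$ by (6). Moreover,

$$\Phi(x_0)-\inf\Phi\le F(x_0)+\delta-F^*\le13\delta.\tag{14}$$

Summing over $k$ and using $F\le\Phi$, we find that for every $u$,

$$\beta\sum_{k<N}\omega_k\big(F(x_k)-\mathcal L_{p_k}(u)-3\delta\big)+9\beta\delta N'\le13\delta+\frac\mu2\|x_0-u\|^2.\tag{15}$$

First let $u$ minimize $F$. Then $F(x_k)\ge F^*\ge\mathcal L_{p_k}(u)$, and strong convexity gives $\frac\mu2\|x_0-u\|^2\le\Gamma=12\delta$. Hence $9\beta N'\le25+3\beta N$. Since $\beta N\ge24$, it follows that $N'\le N/2$, and so $\beta W\ge\beta N/2\ge12$.

Now let $u$ minimize $\mathcal L_{\bar p}$, and put

$$\mathcal G=F(\bar x)-\mathcal L_{\bar p}(u)=F(\bar x)-d(\lambda(\bar p))\ge0.$$

Strong convexity gives

$$\frac\mu2\|x_0-u\|^2\le\mathcal L_{\bar p}(x_0)-\mathcal L_{\bar p}(u)\le F(x_0)-F(\bar x)+\mathcal G\le12\delta+\mathcal G.$$

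Dividing (15) by $\beta W$ and using the convexity of $F$, we obtain $\mathcal G\le3\delta+(25\delta+\mathcal G)/12$. Therefore $\mathcal G\le61\delta/11<6\delta=\Gamma/2$.

Each replacement of the snapshot lowers $\Phi(w)$ by more than $\delta/T$. By (14) there are at most $13T+1\le14T$ snapshots, and each costs $m+1$ queries. Apart from these, an iteration needs the values at $y$, $(y+w)/2$ and $x_{k+1}$, and the gradients in Steps 3 and 5. This is at most five queries. $\square$

## 4 Lower Bounds

We now show that terms of order $m$ and $\sqrt\kappa\log(1/\varepsilon)$ are both necessary. Consider a deterministic method that works in every dimension, is given $\mu,L_R,L_C$ and $\theta_0=0$, and returns $\hat\theta$ after $K$ queries. Its computation and memory are unrestricted. Let $\Gamma_0$ be as in Algorithm 1.

**Theorem 3.** *For every such method there are instances of (1), satisfying Assumptions 1–3 and $\Gamma_0>0$, with the following properties.*

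*(a) If $4K+2\le m$, there is an instance with $L(\lambda^*)\le2\mu$ on which $L_Rv(\hat\theta)\ge\Gamma_0/2$.*

*(b) For every $\kappa>1$, there is an instance with $L(\lambda^*)=\kappa\mu$ on which*

$$f(\hat\theta)-f(\theta^*)\ge\frac{\Gamma_0}{\kappa^2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}.$$

*Proof.* Section 6.3 proves (a) with the two-sided resisting oracle technique of [25, 15], and derives (b) from the classical unconstrained bound. $\square$

Here an instance means any pair $(f,g)$ satisfying the assumptions, which is the class covered by Theorem 1. Suppose that $\kappa\ge4$ and $\varepsilon/\Gamma_0\le\kappa^{-4}$. A method that achieves (3) with accuracy $\varepsilon$ on all instances with $L(\lambda^*)\le\kappa\mu$ must then have

$$K\ge\max\Big\{\frac{m-2}4,\ \frac{\sqrt\kappa-1}8\log\frac{\Gamma_0}\varepsilon\Big\}.$$

The second term uses $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac2{\sqrt\kappa-1}$. In this range $\log Q\le\log(\Gamma_0/\varepsilon)$, so the first bound in (4) is optimal up to a constant whenever $m\ell=O(\sqrt\kappa)$. For larger $m$, it exceeds the lower bound by a factor of at most $O(\ell\log(\Gamma_0/\varepsilon))$.

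## 5 Concluding Remarks

Under the smoothness and strong convexity assumptions of [2], LAPD removes the error floor and converges geometrically. Its number of policy gradients is additive in $m$ and $\sqrt\kappa$, up to logarithms. In particular, up to order $\sqrt\kappa/\log\kappa$ constraints can be handled at the query complexity of unconstrained optimization.

The result concerns a new algorithm and makes no claim about the original APD iteration. LAPD stores $m+1$ gradients and solves an auxiliary convex problem at each step, so the saving matters when policy gradients dominate the cost. As in the theory of [2], we assume exact evaluations and strong convexity, which neural policies generally do not provide. We have not run experiments or optimized the constants. Whether the logarithmic factors multiplying $m$ are necessary remains open.

## 6 Supplementary Material

### 6.1 Table of Notations

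| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $f$, $g$ | negative return, constraints | $\mathcal L$, $d$ | Lagrangian, dual function |
| $\kappa$, $Q$ | $L(\lambda^*)/\mu$, $L(\lambda^*)/L_R$ | $\ell$ | $\log(m+2)$ |
| $v$ | scaled violation | $\rho$, $F_\rho$ | penalty, penalized objective |
| $\Gamma$ | bound on the gap | $\sigma$, $\Phi$ | temperature, smoothed objective |
| $w$, $a_i$ | snapshot, stored gradients | $T$ | snapshot frequency |
| $\alpha$, $\beta$ | snapshot and momentum weights | $r$, $\omega_k$ | step radius, damping factor |

### 6.2 Proof of Theorem 1

**Strong duality.** Let $\theta(\lambda)$ minimize $\mathcal L(\cdot,\lambda)$, and put $\theta^*=\theta(\lambda^*)$. Strong convexity gives $\mu\|\theta(\lambda)-\theta^*\|\le\|\nabla_\theta\mathcal L(\theta^*,\lambda)\|$, so $\theta(\lambda)\to\theta^*$ as $\lambda\to\lambda^*$. For every $\lambda\ge0$,

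$$D^*\ge d(\lambda)=\mathcal L(\theta(\lambda),\lambda^*)+(\lambda-\lambda^*)^\top g(\theta(\lambda))\ge D^*+(\lambda-\lambda^*)^\top g(\theta(\lambda)).$$

Apply this to $\lambda^*+t(\lambda-\lambda^*)$, divide by $t$ and let $t\downarrow0$. We get $(\lambda-\lambda^*)^\top g(\theta^*)\le0$ for all $\lambda\ge0$. Hence $g(\theta^*)\le0$ and $\lambda^{*\top}g(\theta^*)=0$. Thus $f(\theta^*)=D^*$, and $\theta^*$ solves (1) by weak duality.

**Invariants.** The definition of $v$ implies

$$\mathcal L(\theta,\lambda)\le f(\theta)+(\lambda^\top L_C)\,v(\theta)\quad\text{for all }\theta\text{ and all }\lambda\ge0.\tag{16}$$

We claim that for every $j$,

$$\lambda_j^\top L_C\le\rho_j,\qquad F_{\rho_j}(\theta_j)-d(\lambda_j)\le\Gamma_j,\qquad\rho_jv(\theta_j)\le2\Gamma_j.\tag{17}$$

For $j=0$ this follows from $f(\theta_0)-d(0)\le\|\nabla f(\theta_0)\|^2/(2\mu)$.

Suppose that (17) holds at $j$. By (16), $d(\lambda_j)\le\min F_{\rho_j}$, so Theorem 2 applies. The output of the round therefore satisfies $\lambda'^\top L_C\le\rho_j$ and $F_{\rho_j}(\theta')-d(\lambda')\le\Gamma_j/2$. If the round is accepted, these facts and the acceptance test give (17) at $j+1$. If it is rejected, (17) holds at $j+1$ because

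$$F_{2\rho_j}(\theta_j)-d(\lambda_j)\le\Gamma_j+\rho_jv(\theta_j)\le3\Gamma_j,\qquad2\rho_jv(\theta_j)\le4\Gamma_j\le2\Gamma_{j+1}.$$

**Number of rejections.** Put $\rho^*=\lambda^{*\top}L_C$. By (16), $D^*\le f(\theta)+\rho^*v(\theta)$ for every $\theta$. If $\rho_j\ge2\rho^*$, then

$$\frac{\rho_j}2v(\theta')\le F_{\rho_j}(\theta')-D^*\le F_{\rho_j}(\theta')-d(\lambda')\le\frac{\Gamma_j}2,$$

and the round is accepted. Consequently $L_R\le\rho_j\le\max\{L_R,4\rho^*\}$ for all $j$. If $j'$ of the first $j$ rounds are rejected, then $2^{j'}=\rho_j/L_R\le4Q$, and

$$\Gamma_j=\Gamma_0\,2^{-j}\,6^{j'}\le64Q^3\Gamma_02^{-j}=\frac{\varepsilon_j}{2Q}.$$

**Error bounds.** From (16) and (17),

$$\mathcal L(\theta_j,\lambda_j)-d(\lambda_j)\le\Gamma_j,\qquad f(\theta_j)-D^*\le\Gamma_j,\qquad v(\theta_j)\le\frac{2\Gamma_j}{L_R},$$

and

$$D^*-d(\lambda_j)\le f(\theta_j)+\rho^*v(\theta_j)-d(\lambda_j)\le\Big(1+\frac{2\rho^*}{L_R}\Big)\Gamma_j\le2Q\Gamma_j.$$

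These inequalities imply (2) and (3).

**Query count.** In every round $L=L_R+\rho_j\le4L(\lambda^*)$. Hence (5) gives $N\le1+96T+1728\sqrt{\kappa\ell/T}$. The initialization and each acceptance test take one further query. Theorem 2 now yields $O(Tm+\sqrt{\kappa\ell/T})$ queries per round. Taking $j=\lceil\log_2(128Q^4\Gamma_0/\varepsilon)\rceil$ proves (4). $\square$

### 6.3 Proof of Theorem 3

**Part (a).** Let $n=2K+2$, $f(\theta)=\frac\mu2\|\theta\|^2$, $L_R=\mu$ and $L_{C_i}=m^{-2}$ for all $i$. Take orthonormal vectors $u_1,\dots,u_{K+1}\in\mathbb R^n$ and orthonormal vectors $\xi_1,\dots,\xi_{K+1}\in\mathbb R^{2K+1}$, where $\xi_1=e_1$ is the first coordinate vector. Define

$$A=\xi_1u_1^\top+m^2\sum_{l=2}^{K+1}\xi_l(u_l-u_{l-1})^\top.$$

Use the $4K+2$ constraints $A\theta-e_1\le0$ and $e_1-A\theta\le0$, and let any remaining $g_i$ equal $-1$. The constraints are affine, so Assumptions 1 and 2 hold.

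The point $\theta^*=\sum_lu_l$ satisfies $A\theta^*=e_1$ and $\mu\theta^*+A^\top\nu^*=0$, where

$$\nu^*=-\mu(K+1)\xi_1-\frac\mu{m^2}\sum_{l=2}^{K+1}(K+2-l)\xi_l.$$

The positive and negative parts of $\nu^*$, padded with zeros, therefore form an optimal LM $\lambda^*$. Since $\|\nu^*\|_1\le\sqrt m\,\|\nu^*\|\le\mu m^2$, we have $L(\lambda^*)\le2\mu$. Also $\Gamma_0=\mu m^2$ and $L_Rv(\theta)=\Gamma_0\|A\theta-e_1\|_\infty$.

We choose the vectors while the method runs. Let $\theta^j$ be the point of its $j$th query, let $\nu^j$ be the difference of the two blocks of the queried LM, and put $\theta^{K+1}=\hat\theta$. Once $\theta^j$ is announced, choose

- a unit vector $u_j$ orthogonal to $\theta^1,\dots,\theta^j$ and $u_1,\dots,u_{j-1}$;
- for $j\ge2$, a unit vector $\xi_j$ orthogonal to $\nu^1,\dots,\nu^{j-1}$ and $\xi_1,\dots,\xi_{j-1}$.

The dimensions allow both choices. The terms of $A$ with $l>j$ contribute to neither $A\theta^j$ nor $A^\top\nu^j$. Thus the $j$th answer is determined by the vectors already chosen, and it agrees with the final instance.

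Suppose that $\|A\hat\theta-e_1\|_\infty<1/2$. Taking inner products with $\xi_1$ and with each $\xi_l$ gives

$$u_1^\top\hat\theta>\frac12,\qquad|(u_l-u_{l-1})^\top\hat\theta|\le\frac{\sqrt m}{2m^2}\quad(2\le l\le K+1).$$

Since $K\le m$, it follows that $u_{K+1}^\top\hat\theta>0$. This contradicts the choice of $u_{K+1}$. Hence $L_Rv(\hat\theta)\ge\Gamma_0/2$.

**Part (b).** We use the following known result. It is Theorem 2.1.13 of [6] for methods that stay in the span of the gradients, and it follows from [26] for general methods. For every deterministic method making $K$ value-and-gradient evaluations, there is a $\mu$-strongly convex function $f$ in sufficiently high dimension, with a $\kappa\mu$-Lipschitz gradient and minimizer $\theta^*\ne\theta_0$, such that

$$\|\hat\theta-\theta^*\|^2\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}\|\theta_0-\theta^*\|^2.$$

Take $L_R=\kappa\mu$ and $g_i\equiv-1$ for all $i$. Then $\lambda^*=0$, and a query reveals only the value and gradient of $f$, so this result applies. The claim follows from

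$$f(\hat\theta)-f(\theta^*)\ge\frac\mu2\|\hat\theta-\theta^*\|^2,\qquad\Gamma_0=\frac{\|\nabla f(\theta_0)\|^2}{2\mu}\le\kappa^2\,\frac\mu2\|\theta_0-\theta^*\|^2.\qquad\square$$
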